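# The Sample-Size Price of Classification Using Anatomized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much training data is lost when a table is published by anatomy under $l$-diversity. We allow every grouping algorithm that is *transparent*, meaning that knowing the algorithm does not help to match people to sensitive values inside a group. We first give a polynomial-time transparent algorithm whose release preserves the contingency table, with no assumption on how the attributes depend on each other. We then prove a lower bound for all transparent algorithms. With $m$ roughly equally frequent sensitive values, the optimal factor of extra data for nonparametric classification is $\exp(\Theta(\sqrt{l\ln m/m}))$, up to constant factors. Hence 1) anatomized data is as good as unprotected data, up to a constant, exactly when $l=O(m/\ln m)$, and 2) even when $l$ is a small constant fraction of $m$, the price is only $l^{o(1)}$.

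## I. Introduction

Anatomy [1] protects a table by dividing its records into $l$-diverse groups [2]. It publishes the identifying attributes exactly, and publishes only the histogram of the sensitive attribute in each group.

Mancuhan and Clifton [3] asked whether a classifier trained on such a release can match one trained on the unprotected table. Their analysis treats the rows of the joined tables as an independent sample. To equate the two Bayes errors, it takes the sensitive and identifying attributes to be independent. This leaves open the case in which the hidden links matter.

Random grouping is known to be expensive in related models, where a group of $l$ records is worth about one record [8], [9]. A publisher could instead choose the groups by looking at the data. Without a restriction this would defeat the purpose, since the choice of groups can reveal the hidden links [5]. The natural restriction is the random-worlds assumption behind anatomy: all matchings inside a group must remain equally plausible to someone who knows the algorithm. We determine what the best such algorithm achieves.

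Let $p$ bound the frequency of every sensitive value. Then $l$-diversity is feasible for $l\le 1/p$, and we work in the range $l\le c/p$ for a small constant $c$. The relevant parameter turns out to be $lp\ln(1/p)$. This paper makes the following contributions.

1. We give a transparent algorithm whose release estimates every linear statistic of a contingency table. For bounded statistics, the added mean squared error divided by the number of records tends to zero with $lp\ln(1/p)$ (Theorem 1).
2. We construct distributions on which every transparent algorithm loses information, whatever its running time (Theorem 2).
3. We obtain the minimax convergence rate of classification from anatomized data, with upper and lower bounds of the same form in $l$ (Theorem 3).

Sections II and III cover related work and definitions. Sections IV, V and VI prove the three results in order.

## II. Related Work

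Xiao and Tao [1] introduced anatomy with an algorithm that forms groups from the sensitive values alone. Mancuhan and Clifton studied nearest neighbor [3] and support vector [4] classifiers on its output.

Wong et al. [5] showed that knowledge of an anonymization algorithm can break its guarantee. Xiao, Tao and Koudas [6] gave generalization algorithms that resist this attack. We take from them the term "transparent" and the idea of splitting a block only when the split is safe for every hidden matching. Our definition is an exact symmetry that implies their $1/l$ guarantee. In statistics it is known as coarsening at random [7].

Learning from label proportions with random bags of size $l$ needs $l$ times more data in the worst case [8], [9]. Bi, Schmitzer and Stier [10] estimate densities from randomly batched broken samples. In these works the groups are not designed. Kifer [11] showed that an attacker can learn correlations from anatomized data and apply them to individuals. Transparency does not prevent that attack, and we make no claim against it.

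Our proofs use randomized response [12], inverse probability weighting [13], the stopping rule of Calderón and Zygmund [14] on random trees, the missing information identity [15], and Assouad's method [16]. We know of no earlier work that determines the statistical cost of the best data-dependent grouping.

## III. Definitions and Notations

**Definition 1.** A *table* has $N$ records $(U_i,S_i)$. The *public part* $U_i$ holds the identifying attributes and the class label. The *sensitive value* $S_i$ lies in $[m]=\{1,\dots,m\}$.

**Definition 2.** A set of records is *eligible* if no value occurs in more than a $1/l$ fraction of them. Here $l\ge2$, and the empty set is eligible.

**Definition 3.** A *release* consists of all public parts, a partition of the records into eligible groups, the histogram of values in each group, and a finite message. A table is *consistent* with a release if it has these public parts and group histograms.

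**Definition 4.** An *anatomizer* is a randomized map from eligible tables to releases consistent with them. It is *transparent* if every release has the same probability under all tables consistent with it.

The message is covered by this condition, so it cannot favor any matching. Nothing is published for an ineligible table.

For classification, the records are i.i.d. and $U=(X,Y)$, with $X\in[0,1]^d$ and $Y\in\{-1,1\}$. As in [3], a classifier predicts $Y$ from an unprotected test pair $(X,S)$. Let $\eta(x,s)=E[Y\mid X=x,S=s]$.

**Definition 5.** Fix $0<\beta\le1$. The family $\mathcal P$ contains all distributions with $P(S=s)\le2/m$ and $|\eta(x,s)-\eta(x',s)|\le\|x-x'\|^\beta$ for all $s,x,x'$. The *anatomized minimax risk* is
$$\mathcal R_A(N)=\inf\ \sup_{P\in\mathcal P}\ E[\text{error rate}-\text{Bayes error}].$$
The infimum is over transparent anatomizers and classifiers computed from their releases.

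The letters $c,C$ denote positive absolute constants, which may change between occurrences. Besides the inequalities of Chernoff, Hoeffding and Doob, we use Bennett's inequality [17] in the following form. If $Z$ is a sum of independent variables in $[0,b]$ with total variance at most $v$, then
$$P(Z-EZ\ge t)\le\exp\Big(-\frac{t}{2b}\ln\Big(1+\frac{bt}{v}\Big)\Big).\tag{1}$$

## IV. Error Bounds of Anatomized Counts

In this section the table is fixed, and all randomness comes from the anatomizer. Divide the records into $K$ *strata* by any rule that uses only the public parts. Let $n(k,s)$ count the records of stratum $k$ with value $s$, and let $n(k)$ and $n(s)$ be the margins. Put
$$n^*(k,s)=n(k,s)+\frac{(n(k)+N/K)(n(s)+N/m)}{N}.$$
The second term is a smoothed count under independence. The $n^*(k,s)$ sum to $5N$.

**Theorem 1 (Error bound for all linear statistics).** *Suppose that $n(s)\le pN$ for all $s$, that $lp\le c$, and that $N/K\ge(m\ln N)^C$. Let $\lambda=lp\ln(1/p)$. There are a polynomial-time transparent anatomizer, estimates $\hat n(k,s)$ computed from its release, and an event $\mathcal E$ of probability at least $1-1/N$, such that for every real function $f$,*
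$$E\Big[\Big(\sum_{k,s}f(k,s)\big(\hat n(k,s)-n(k,s)\big)\Big)^2\mathbf 1_{\mathcal E}\Big]\le\Gamma\sum_{k,s}f(k,s)^2n^*(k,s),\tag{2}$$
*where $\Gamma=C\lambda^{1/4}e^{C\sqrt\lambda}$.*

For $|f|\le1$ the right side is at most $5\Gamma N$, while ordinary sampling variance is of order $N$. The strata need not be eligible. Each could hold a single sensitive value.

The idea is to pool strata at random and halve the pools repeatedly. A value that becomes too frequent in a pool is set aside. Because the pool is random, that value usually comes from a single stratum, so its pooled count loses little.

### A. Two transparent moves

We maintain a partition of the records into *blocks*, starting from the whole table. The *transcript* contains the public parts, the members and histogram of every block formed so far, and all public random choices.

- A *value move* draws a division of a block's histogram into sub-histograms, using only the transcript. It then distributes the records of each value uniformly at random according to those counts.
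- An *identifier move* divides a block's members into parts, using only the transcript and public coins.

Sending the records independently to parts, with probabilities that depend only on their values, is a value move.

A value move is *safe* if all the sub-histograms are eligible. An identifier move is *safe* if every part has at least $l$ times as many records as the largest value count of the block. Both conditions can be checked from the transcript before the move is made. If a proposed move is unsafe, we decline it and stop processing that block.

**Lemma 1.** *Any sequence of safe moves, with the transcript as message, is a transparent anatomizer. Safe moves also preserve transparency when applied after another transparent anatomizer. Every nonempty eligible block can be divided by a safe value move into groups of between $l$ and $2l-1$ records with distinct values.*

*Proof.* Safe moves keep all blocks eligible. Given the sub-histograms, a particular outcome of a value move has probability equal to a product of inverse multinomial coefficients. These depend only on the histograms. All other choices depend only on the transcript. Thus a transcript has the same probability under all tables that agree with its histograms. Earlier blocks are unions of final blocks, so these are exactly the consistent tables.

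For the last claim, sort the $n$ values of the block and deal them cyclically into $\lfloor n/l\rfloor$ groups. No value occurs more than $\lfloor n/l\rfloor$ times. ∎

### B. The anatomizer

Fix a small absolute constant $\varepsilon_0$ and set
$$\varepsilon=\varepsilon_0\min(1,\lambda^{1/4}),\quad L=\lceil\sqrt\lambda\rceil,\quad \mu=(1-\varepsilon)2^{1-L},$$
$$\tau=p/\varepsilon^2,\quad \theta=100\,l\tau/\varepsilon,\quad R=\lceil C\varepsilon^{-2}\ln N\rceil.$$
Since $lp\le c$ and $\lambda\ge lp$, we have $\theta\le1/2$ when $c$ is small. Let $H$ be the least multiple of $L$ with $2^H\ge p^{-2}$.

Cut each stratum into as few *cells* as possible, each with at most $\lceil N/K\rceil$ records. Add empty cells until their number $B$ is the power of two in $[2K,4K)$. Put $n_0=N/B$ and $p_s=n(s)/N$. Let $q(z,s)$ be the number of records in cell $z$ with value $s$, divided by $n_0$. Then $\sum_sq(z,s)\le5$, and the average of $q(z,s)$ over $z$ is $p_s$. Note that $p\ge1/m$.

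An *address of fidelity $a$* for a record is its own cell with probability $a$, and otherwise a uniformly random cell. Addresses are drawn independently with public coins.

**Step 1: batches.** By a value move, send each record independently to a *pilot* with probability $\varepsilon$, and otherwise to one of $R$ batches chosen uniformly.

**Step 2: pilot.** Give the pilot records addresses of fidelity $p$. Separate the addresses by identifier moves along a complete binary tree. The count with address $z$ and value $s$ has mean $\varepsilon n_0(pq(z,s)+(1-p)p_s)$. Solve this relation for $q$ to get an estimate $\hat q$, and set
$$F(z,s)=\max\{\hat q(z,s)+p_s+2/m,\ 1/m\}.$$
If any move so far was declined, go to Step 5.

**Step 3: trees.** For each batch, independently place the $B$ cells in uniformly random order at the leaves of a complete binary tree. Identify a node $A$ with its set of cells, and put $F(A,s)=\sum_{z\in A}F(z,s)$. A value $s$ is *heavy* at $A$ if $F(A,s)>\tau|A|$. Nodes of height $0,L,2L,\dots,H$ are *checkpoints*. A node is *terminal* in each of these cases:

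- (a) it is a leaf;
- (b) its height exceeds $H$ and some value is heavy there;
- (c) it is a checkpoint, and the values heavy there or at a checkpoint above it have total mass $\sum p_s>1/2$.

**Step 4: descent.** Give the batch records addresses of fidelity $\mu$, and start each batch at the root of its tree. Stop at a terminal node. At a nonterminal checkpoint, use a value move to set aside one block. This block contains all records with heavy values, and each other record independently with probability $\theta$. At every nonterminal node, send the remaining records to the two children according to their addresses.

**Step 5: groups.** Divide all final blocks as in Lemma 1 and publish the transcript.

By Lemma 1, the output is always $l$-diverse and transparent. Only its accuracy is probabilistic.

### C. Proof of Theorem 1

We analyze the *ideal process*, in which no move is declined. "With high probability" will mean with probability at least $1-N^{-2}$.

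**Lemma 2.** *With high probability, every move of the ideal process is safe, the pilot has at most $N/4$ records, and for all $z,s$,*
$$q(z,s)+p_s+1/m\le F(z,s)\le q(z,s)+p_s+3/m.\tag{3}$$

*Proof.* Put $\sigma=(1-\theta)^{H/L}$. Each of $\varepsilon,p,\tau,\sigma$ is at least $m^{-O(1)}$. The assumption on $N/K$ therefore lets us apply Chernoff's inequality simultaneously to all the counts below.

In Step 1, the pilot has at most $2\varepsilon N$ records, and every value has frequency $O(p)$ in every part. In Step 2, each address has expected size at least $\varepsilon n_0/2$ and expected value counts at most $6p\varepsilon n_0$. These moves are safe because $lp\le c$. Each count in Step 2 is within $\varepsilon n_0p/m$ of its mean, so $|\hat q-q|\le1/m$. This gives (3).

Now condition on the pilot and the trees. Let $A$ be a node with no terminal node above it. Let $\sigma_A\ge\sigma$ be $(1-\theta)$ raised to the number of checkpoints strictly above $A$, and put $u=\sigma_A|A|n_0/R$.

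By (3), no value is heavy at the root. If a value $s$ can reach $A$, then it is not heavy at some node at most $L$ levels above $A$. Hence $F(A,s)\le2^L\tau|A|$. The expected number of arrivals with value $s$ is at most
$$u(\mu2^L\tau+p)\le3\tau u.$$

Suppose $A$ is nonterminal. The values that are heavy at no checkpoint at or above $A$ have mass at least $1/2$. They therefore occur in at least $N/4$ non-pilot records, each of which gets a uniform address with probability $1-\mu\ge\varepsilon$. Each child thus has expected size at least
$$(1-\theta)\varepsilon u/8\ge\theta\varepsilon u/8>12\,l\tau u.$$
At a checkpoint, the block set aside has expected size at least $\theta\varepsilon u/4$.

With high probability, all value counts at $A$ are at most $6\tau u$ and all these parts have size at least $6l\tau u$. So the moves are safe. ∎

Fix a pilot satisfying (3). We will use
$$\sum_sF(z,s)\le9,\qquad \frac1B\sum_zF(z,s)\le2p_s+\frac3m\le5p.\tag{4}$$

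In tree $r$, the *stopping node* of $(z,s)$ is the first node on the path from the root to $z$ that is terminal, or is a checkpoint where $s$ is heavy. For fixed $s$, these nodes partition the cells.

Give functions on cells the norm $\|g\|_s^2=\sum_zF(z,s)g(z)^2$. Let $\Pi_{r,s}$ be the orthogonal projection onto the functions that are constant on each stopping node. Put $T_s=R^{-1}\sum_r\Pi_{r,s}$.

**Lemma 3.** *With high probability over the trees, $T_s\succeq(1-26\varepsilon)I$ for every $s$.*

*Proof.* Fix $z,s$ and a tree $r$. Let $A$ be the stopping node and put $w_r(z,s)=1-F(z,s)/F(A,s)$. We first show that $Ew_r(z,s)\le12\varepsilon$.

The cells other than $z$ in the successive ancestors of $z$ are distributed as initial segments of a random ordering of the other $B-1$ cells. Let $M_t(s')$ be the mean of $F(\cdot,s')$ over the first $t$ of them. These running means form a reverse martingale. By (4), its expectation is at most $10p$, and these expectations sum over $s'$ to at most $10$. Doob's inequality gives
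$$P\big(\max_tM_t(s')>a\big)\le10p/a.\tag{5}$$

If $A$ is a leaf, then $w_r(z,s)=0$. There are three other ways to stop.

*The value $s$ is heavy at $A$.* Then $w_r(z,s)\le\min(1,\max_tM_t(s)/\tau)$. By (5) with $a=\varepsilon\tau$, this bound has expectation at most $11\varepsilon$.

*Case (b).* Cell $z$ contributes at most $9p^2\le\tau/4$ to any mean over $A$. So for some $s'$ and some $t\ge2^H$, $M_t(s')$ exceeds its expectation by $\tau/2$. Since $F\le9$, we have $\sum_{s'}\operatorname{Var}M_t(s')\le90/t$. Doob's inequality for squares bounds the probability by $360/(2^H\tau^2)\le360\varepsilon^4$.

*Case (c).* A value $s'$ that is heavy on the path has $F(z,s')>\tau$ or $\max_tM_t(s')>\tau$. Values of the first kind have mass at most $9p/\tau$. Those of the second kind have expected mass at most $10p/\tau$. By Markov's inequality, this case has probability at most $38\varepsilon^2$.

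This proves $Ew_r(z,s)\le12\varepsilon$ for small $\varepsilon_0$. By Hoeffding's inequality, with high probability $R^{-1}\sum_rw_r(z,s)\le13\varepsilon$ for all $z,s$. For any $g$, summing over the stopping nodes gives
$$\|g-\Pi_{r,s}g\|_s^2=\sum_A\sum_{\substack{z,z'\in A\\ z\ne z'}}\frac{F(z,s)F(z',s)(g(z)-g(z'))^2}{2F(A,s)}\le2\sum_zF(z,s)g(z)^2w_r(z,s).$$
Averaging over $r$ proves the lemma. ∎

We now define the estimator. Extend $f$ from strata to cells, with value zero on the added cells. Write $f_s=f(\cdot,s)$, and let $\bar f_s$ be its unweighted mean over cells. Put
$$f'_s=\frac{f_s-(1-\mu)\bar f_s}{\mu},\qquad g_s=T_s^{-1}f'_s.$$
Let $a_r(A,s)$ count the records of batch $r$ with value $s$ that arrive at $A$. This number is in the transcript. Define
$$\hat n(f)=\frac1{1-\varepsilon}\sum_{r,s}\ \sum_{A\text{ stopping for }s}\frac{a_r(A,s)}{\sigma_A}\,(\Pi_{r,s}g_s)(A).$$
This is linear in $f$, so it defines the estimates $\hat n(k,s)$. If it is undefined, output zero. Let $\mathcal E$ be the event that the conclusions of Lemmas 2 and 3 hold. On $\mathcal E$ the actual and ideal processes agree.

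Condition on a pilot satisfying (3) and on trees satisfying Lemma 3. In the ideal process, $(1-\varepsilon)\hat n(f)$ is a sum of independent terms $\zeta_i$, one for each non-pilot record. For a record with value $s$ and address $z$,
$$E[\zeta_i\mid z]=(T_sg_s)(z)=f'_s(z),\qquad E[\zeta_i^2\mid z]\le\frac1{\sigma R}\sum_r(\Pi_{r,s}g_s)(z)^2.$$
Averaging over the address gives $E\zeta_i=f_s(z_i)$, where $z_i$ is the record's own cell.

We split the variance according to the address. By (3), the expected number of records with address $z$ and value $s$ is at most $n_0F(z,s)$. So the expected conditional variances sum to at most
$$n_0\sum_s\Big(\sigma^{-1}\langle g_s,T_sg_s\rangle_s-\|f'_s\|_s^2\Big)\le n_0\Big(\frac1{\sigma(1-26\varepsilon)}-1\Big)\sum_s\|f'_s\|_s^2.$$
By (3), (4) and Jensen's inequality, $\|\bar f_s\|_s^2\le3\|f_s\|_s^2$. Hence $\|f'_s\|_s\le3\|f_s\|_s/\mu$.

The variance of $f'_s$ at the address of record $i$ is at most
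$$\frac{1-\mu}{\mu^2B}\sum_z\big(f_s(z)-f_s(z_i)\big)^2.$$
These terms sum to at most $2(1-\mu)\mu^{-2}n_0\sum_s\|f_s\|_s^2$.

Stratum $k$ occupies at most a fraction $(n(k)+N/K)/(2N)$ of the cells. So (3) gives $n_0\sum_s\|f_s\|_s^2\le2\sum f^2n^*$.

Finally, over the choice of the pilot, the sum of $f/(1-\varepsilon)$ over non-pilot records has mean $\sum fn$ and variance $\frac{\varepsilon}{1-\varepsilon}\sum f^2n$. Combining the three errors proves (2) with the factor
$$C\mu^{-2}\big((1-\mu)+\varepsilon+(\sigma^{-1}-1)\big).\tag{6}$$

We have $\ln(1/\sigma)\le2\theta H/L$ and $H/L\le1+2\log_2(1/p)/L$. If $\lambda\le1$, then $1-\mu=\varepsilon$ and $\ln(1/\sigma)=O(\lambda/\varepsilon^3)$, so (6) is $O(\lambda^{1/4})$. If $\lambda>1$, then (6) is at most $C4^Le^{C\lambda/L}\le Ce^{C\sqrt\lambda}$. ∎

The square root comes from balancing two costs. Random addresses dilute the data, which costs $4^L$. In return, records are set aside only once every $L$ levels, which costs $e^{C\lambda/L}$. The next section shows that no transparent anatomizer has a better trade-off.

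## V. Information in Anatomized Training Data

From now on, $\lambda=l\ln m/m$. In this section $l\le m/2$, and $\lambda\ge\lambda_0$ for a large absolute constant $\lambda_0$. Then $m\ge e^{\lambda}$ and $l\ge\sqrt m$. Put
$$J=\lfloor\tfrac14\log_4l\rfloor,\qquad \rho=m/l,\qquad u_j=4^j\quad(J<j\le2J).$$
We call these indices $j$ *levels*. We have $l^{1/4}\le u_j\le\sqrt l$ and $c\lambda\le J/\rho\le\lambda$.

Let $X$ be uniform on $[0,1]^d$, and cut the cube into $m$ equal *slabs* along the first coordinate. Each slab $v$ has, for each level $j$, a list of $u_j$ values, chosen below. Each record has a hidden *tag*, independent of $X$.

- With probability $1/2$ the record is *plain*, and $S$ is uniform on $[m]$.
- With probability $1/(2J)$ it has tag $j$, and $S$ is a uniform entry of the level-$j$ list of its slab.

Next, cut the slabs into cubes $Q$ of side $h$, where $1/h$ is a multiple of $m$. Let $\phi_Q(x)=\operatorname{dist}(x,\partial Q)/h$ on $Q$, and zero elsewhere. Let $\mathcal I$ be the set of pairs $(Q,s)$ such that $s$ is in no list of the slab containing $Q$. For $\xi\in[-h^\beta,h^\beta]^{\mathcal I}$, draw $Y$ given $(X,S)$, independently of the tag, with
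$$\eta(x,s)=\sum_{Q:(Q,s)\in\mathcal I}\xi_{Q,s}\,\phi_Q(x).$$
This satisfies the smoothness condition of Definition 5. Call the resulting distribution $P_\xi$.

We give the learner extra information. First refine the release by Lemma 1, so that every group has distinct values and between $l$ and $2l-1$ records. Then reveal all tags and the values of all non-plain records. If the table is ineligible, reveal everything and use singleton groups. Call the resulting observation $O$. Let $I_a(\xi)$ be its Fisher information for the coordinate $a\in\mathcal I$.

**Theorem 2 (Information bound).** *The lists can be chosen so that every $P_\xi$ lies in $\mathcal P$ and the following holds. For $N$ large enough and $h$ small enough, every transparent anatomizer and every $\xi$ satisfy*
$$\sum_{a\in\mathcal I}I_a(\xi)\le Ne^{-c\sqrt\lambda}.$$

For unprotected data this sum is of order $N$. A group is informative only if many of its records come from one slab. Such a group has room for too few records with values from that slab's short lists. Transparency limits how far the other groups can make up the shortage.

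Throughout the proof, $o(1)$ refers to $N\to\infty$ and $h\to0$ with $l,m$ fixed. It is uniform in $\xi$ and in the anatomizer.

### A. Choice of the lists

Put $\delta=2^{-\sqrt\lambda}$, $\kappa=32\lambda/\delta^2$ and $W=1+\log_2\kappa=O(\sqrt\lambda)$. For a set $V$ of values, let $e_j(v,V)$ be the fraction of entries of the level-$j$ list of slab $v$ that lie in $V$.

**Lemma 4.** *There are lists with the following two properties. First, each value occurs at most $2u_j$ times among all level-$j$ lists. Second, for every $1\le n\le m$, all nonnegative integers $(n_v)$ with sum $n$, every set $V$ of $n$ values and every interval $\Lambda$ of levels,*
$$\sum_v\ \sum_{j\in\Lambda:\,u_j\ge\kappa n_v}n_v\Big(e_j(v,V)-\frac nm\Big)\le\delta n.\tag{7}$$

*Proof.* Choose all entries independently and uniformly. The first property fails with probability at most $mJ\exp(-l^{1/4}/3)$.

For fixed choices in (7), the left side is a centered sum of independent terms in $[0,1/\kappa]$, one for each entry. Its variance is at most
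$$\frac nm\sum_v\sum_{j:\,u_j\ge\kappa n_v}\frac{n_v^2}{u_j}\le\frac{2n^2}{m\kappa}.$$
By (1) and concavity of the logarithm, (7) fails with probability at most
$$\exp\Big(-\frac{\delta\kappa n}{2}\ln\Big(1+\frac{\delta m}{2n}\Big)\Big)\le(1+m/n)^{-8n}.$$
There are at most $m\,(e(1+m/n))^{2n}\le(1+m/n)^{6n}$ choices for each $n$. Since $(1+m/n)^n\ge1+m$, the total failure probability is less than one. ∎

The first property gives $P(S=s)\le3/(2m)<1/l$, so $P_\xi\in\mathcal P$. It also shows that the table is ineligible with probability $o(1)$. That event contributes $o(N)$ to each expected sum below.

### B. Information and group composition

For a group $G$, let $n_G$ count its plain records, and let $n_{G,v}$ count those in slab $v$. Let $V_G$ be their set of values. All of these are determined by $O$. Ratios with $n_G=0$ are read as zero.

Given $O$, the only unknowns are the bijections between the plain records of each group and $V_G$. By transparency, the release has the same probability under all of them. Their conditional probabilities are therefore proportional to $\prod_i(1+\eta(X_i,S_i)Y_i)$. So the groups are conditionally independent. Since $n_G<2l$ and $|\eta|\le h^\beta$, every plain $i\in G$ and every $s\in V_G$ satisfy
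$$P(S_i=s\mid O)=(1+o(1))/n_G.\tag{8}$$

**Lemma 5.** $\displaystyle\sum_aI_a(\xi)\le4\,E\sum_G\sum_v n_{G,v}^2/n_G.$

*Proof.* For $a=(Q,s)$, the score of record $i$ in the complete data is
$$b_i=\frac{\mathbf 1\{S_i=s\}\,\phi_Q(X_i)Y_i}{1+\eta(X_i,S_i)Y_i}.$$
These scores are independent, centered and bounded by $1$. They vanish on non-plain records. The score of $O$ is $E[\sum_ib_i\mid O]$.

Put $b_G=\sum_{i\in G}b_i$. Values in a group are distinct, so $b_G^2=\sum_{i\in G}b_i^2$. The law of total variance and conditional independence give
$$I_a=E\sum_ib_i^2-E\sum_G\operatorname{Var}(b_G\mid O)=E\sum_GE[b_G\mid O]^2.$$
Let $n_{G,Q}$ count the plain records of $G$ in $Q$. By (8),
$$|E[b_G\mid O]|\le2\cdot\mathbf 1\{s\in V_G\}\,n_{G,Q}/n_G.$$
Sum over $s$ and $Q$, and use $\sum_Qn_{G,Q}^2\le\sum_vn_{G,v}^2$. ∎

### C. Proof of Theorem 2

The anatomizer does not see the tags. Condition on the table, the refined release and all tags except that of a record $i$ in slab $v$. The odds that $i$ has tag $j$ rather than being plain are then $(m/J)\,e_j(v,\{S_i\})$. Making $i$ plain raises $n_G$ and $n_{G,v}$ by one. Together with (8), this gives, for any $\psi\ge0$,
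$$E\sum_{i\text{ with tag }j}\psi(n_G+1,n_{G,v}+1)=(1+o(1))\frac mJ\,E\sum_{G,v}\frac{n_{G,v}}{n_G}\,e_j(v,V_G)\,\psi(n_G,n_{G,v}).\tag{9}$$
On the left, $G$ and $v$ are the group and slab of $i$.

Call a record with tag $j$ *crowded* if $u_j\le(n_{G,v}+1)/\kappa$. The crowded records of $G$ in slab $v$ have distinct values, taken from lists of total length at most $\frac43(n_{G,v}+1)/\kappa$. There are none if $n_{G,v}=0$. Hence $G$ has at most $3n_G/\kappa$ crowded records.

Fix an interval of levels $\Lambda=[j_1,j_2]$. Let $x_G$ count the uncrowded records of $G$ with tag in $\Lambda$, and put
$$d_G(j)=\sum_vn_{G,v}\,\mathbf 1\{n_{G,v}>u_j/\kappa\}.$$
For any $\omega\ge0$, apply (9) with $\psi(n,k)=\omega(n)\mathbf 1\{u_j>k/\kappa\}$, and sum over $j\in\Lambda$.

On the right side, bound the terms with $u_j\ge\kappa n_{G,v}$ by (7). These terms occur only when $n_{G,v}\le u_{j_2}/\kappa$. For each $(G,v)$, at most $W$ other levels remain, and they occur only when $n_{G,v}>u_{j_1}/\kappa$. For those levels use $e_j\le1$. The result is
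$$E\sum_G\omega(n_G+1)x_G\le(1+o(1))\,E\sum_G\omega(n_G)\Big[\frac{|\Lambda|}{J}\big(n_G-d_G(j_2)\big)+\frac mJ\Big(\delta+W\frac{d_G(j_1)}{n_G}\Big)\Big].\tag{10}$$
We use this inequality twice.

**Almost all groups have many plain records.** Take all levels and $\omega(n)=2^{-n}$. Then $x_G\ge l-2n_G$. Since $\rho(1+W)/J=O(\lambda^{-1/2})$, the bracket in (10) is at most $n_G+l/10$. Rearranging gives
$$E\sum_G2^{-n_G}(l/3-3n_G)\le o(N).$$
A group with $n_G\le l/20$ contributes at least $2^{-l/20}l/6$. A negative term has $n_G>l/9$, so its absolute value is at most $6l\,2^{-l/9}$. There are at most $N/l$ groups. For large $\lambda_0$ and $N$, it follows that
$$E\,\#\{G:n_G\le l/20\}\le\delta N/l.\tag{11}$$

**Large slab counts are rare.** Put $D(j)=E\sum_Gd_G(j)/N\le1$. Take $\omega=1$ and $|\Lambda|=\lceil40\rho W\rceil$. The left side of (10) is at least $N|\Lambda|/(2J)-3N/\kappa$. On the right, $E\sum_Gn_G=N/2$, and (11) gives
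$$E\sum_G d_G(j_1)/n_G\le(20D(j_1)+\delta)N/l.$$
The two terms $N|\Lambda|/(2J)$ cancel, leaving
$$|\Lambda|\,D(j_2)\le3J/\kappa+\rho\big(\delta+W\delta+20WD(j_1)\big)+o(1).$$
Since $J/\rho\le\lambda$, this implies $D(j_2)\le D(j_1)/2+\delta$.

We can chain $\lfloor(J-1)/|\Lambda|\rfloor\ge c\sqrt\lambda$ such intervals, ending at level $2J$. Hence $D(2J)\le2^{-c\sqrt\lambda}+2\delta$.

Finally, $\sum_vn_{G,v}^2/n_G\le d_G(2J)+\sqrt l$. Lemma 5 now gives
$$\sum_aI_a(\xi)\le4N\big(2^{-c\sqrt\lambda}+2\delta+l^{-1/2}+o(1)\big).$$
As $l\ge e^{\lambda/2}$ and $\lambda\ge\lambda_0$, this proves the theorem after decreasing $c$. ∎

## VI. Convergence Rate of Anatomized Classification

Put $\alpha=\beta/(2\beta+d)$. With unprotected data, the minimax excess error over $\mathcal P$ has order $(m/N)^\alpha$. This standard rate also follows from the proof below, using exact counts.

**Theorem 3 (Minimax rate).** *Let $2\le l\le cm$ and $\lambda=l\ln m/m$. There are positive constants $c',C'$, depending only on $d$ and $\beta$, such that for all $N\ge N_0(l,m,d,\beta)$,*
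$$c'\Big(\frac{e^{c\sqrt\lambda}\,m}{N}\Big)^{\alpha}\le\mathcal R_A(N)\le C'\Big(\frac{e^{C\sqrt\lambda}\,m}{N}\Big)^{\alpha}.$$
*The anatomizer and classifier attaining the upper bound run in polynomial time.*

We first prove the upper bound. Cut $[0,1]^d$ into cubes $Q$ of side $h$, and use the $K=2h^{-d}$ strata $(Q,y)$. Except with probability exponentially small in $N$, all values have frequency at most $p=3/m$. In that case apply Theorem 1. For other eligible tables, group directly by Lemma 1. This choice depends only on the public histogram, so it preserves transparency.

Let
$$\gamma(Q,s)=E[Y\mathbf 1\{X\in Q,S=s\}],\qquad \hat\gamma(Q,s)=\frac{\hat n((Q,1),s)-\hat n((Q,-1),s)}{N}.$$
Predict the sign of $\hat\gamma(Q,s)$ on $Q\times\{s\}$. The rule that uses the sign of $\gamma$ has excess error at most $(\sqrt d\,h)^\beta$. A wrong sign on $(Q,s)$ adds $|\gamma(Q,s)|\le|\hat\gamma(Q,s)-\gamma(Q,s)|$.

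The sampling variances of the unprotected estimates of $\gamma$ sum to at most $1/N$. By (2), the additional squared errors on $\mathcal E$ sum in expectation to at most $5\Gamma/N$. By Cauchy–Schwarz, the expected excess error is at most
$$(\sqrt d\,h)^\beta+C\sqrt{\frac{(1+\Gamma)m}{Nh^d}}+\frac2N.$$
Choose $h$ of order $((1+\Gamma)m/N)^{1/(2\beta+d)}$. Then $N/K$ grows as a power of $N$, so Theorem 1 applies for large $N$. Since $1+\Gamma\le Ce^{C\sqrt\lambda}$, the upper bound follows.

We now prove the lower bound. If $\lambda\ge\lambda_0$, use the family of Section V. Otherwise let $S$ be uniform and independent of $X$, let $\mathcal I$ contain all pairs $(Q,s)$, and let $O$ be the unprotected table. Then $\sum_aI_a\le N$. In both cases,
$$\sum_aI_a(\xi)\le CNe^{-c\sqrt\lambda},\qquad |\mathcal I|\ge mh^{-d}/2.$$

Put $\Delta=h^\beta$ and draw $\xi$ uniformly from $[-\Delta,\Delta]^{\mathcal I}$. Fix all coordinates except $a=(Q,s)$. For any $t\in[0,\Delta]$, the total variation distance between the laws of $O$ at $\xi_a=t$ and $\xi_a=-t$ is at most
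$$t_a=\frac12\int_{-\Delta}^{\Delta}\sqrt{I_a(\xi)}\,d\xi_a.$$
By Jensen's inequality, the mean of $t_a$ over $a$ and the other coordinates is at most
$$C\Delta\sqrt{Ne^{-c\sqrt\lambda}h^d/m}.$$
We make this at most $1/2$ by taking $h$ of order $(e^{c\sqrt\lambda}m/N)^{1/(2\beta+d)}$. For large $N$, this can be done with $1/h$ a multiple of $m$.

At each interior point of $Q\times\{s\}$, the Bayes labels under $t$ and $-t$ are opposite. The probabilities that a classifier disagrees with them therefore sum to at least $1-t_a$. A disagreement costs $t\phi_Q(x)$, and the density of $(X,S)$ is at least $1/(2m)$. So the pair $a$ contributes average excess error at least $c_d\Delta h^d(1-Et_a)/m$, where $c_d>0$ depends only on $d$. Summing over $\mathcal I$ gives at least $c_d\Delta/4$. ∎

Table I gives the resulting *price*: the factor by which the sample must grow to match the unprotected rate, up to constants depending on $d$ and $\beta$.

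**Table I. Summary of Theoretical Analysis**

| Diversity level | Price of the best transparent anatomizer |
|---|---|
| $l=O(m/\ln m)$ | $\Theta(1)$ |
| $m/\ln m\ll l\le cm$ | $\exp(\Theta(\sqrt{l\ln m/m}))$, unbounded |
| $l=\lfloor cm\rfloor$ | $\exp(\Theta(\sqrt{\ln l}))=l^{o(1)}$ |

## VII. Conclusion

Classification from anatomized data can match the unprotected rate without independence between attributes and without weakening the random-worlds guarantee. It does so up to a constant exactly when $l=O(m/\ln m)$. Beyond that threshold every transparent anatomizer pays an unbounded price, but the optimal price stays below every power of $l$.

The results concern large samples and exact transparency, and the constants have not been optimized. The price remains open when $l$ is close to the feasibility limit $1/p$, and when the strata are too small for Theorem 1, as happens in high dimension.

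## References

[1] X. Xiao and Y. Tao, "Anatomy: Simple and effective privacy preservation," *VLDB*, 2006.

[2] A. Machanavajjhala, D. Kifer, J. Gehrke and M. Venkitasubramaniam, "$l$-diversity: Privacy beyond $k$-anonymity," *ACM TKDD*, 2007.

[3] K. Mancuhan and C. Clifton, "$K$-nearest neighbor classification using anatomized data," arXiv:1610.06048, 2016.

[4] K. Mancuhan and C. Clifton, "Statistical learning theory approach for data classification with $l$-diversity," arXiv:1610.05815, 2016.

[5] R. C.-W. Wong, A. W.-C. Fu, K. Wang and J. Pei, "Minimality attack in privacy preserving data publishing," *VLDB*, 2007.

[6] X. Xiao, Y. Tao and N. Koudas, "Transparent anonymization: Thwarting adversaries who know the algorithm," *ACM TODS*, 2010.

[7] D. F. Heitjan and D. B. Rubin, "Ignorability and coarse data," *Annals of Statistics*, 1991.

[8] R. Busa-Fekete et al., "Nearly optimal sample complexity for learning with label proportions," *ICML*, 2025.

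[9] L. Applebaum, T. Dick, C. Gentile, H. Kaplan and T. Koren, "Optimal learning from label proportions with general loss functions," arXiv:2509.15145, 2025.

[10] H. Bi, B. Schmitzer and T. D. Stier, "Density estimation from batched broken random samples," arXiv:2602.09833, 2026.

[11] D. Kifer, "Attacks on privacy and deFinetti's theorem," *SIGMOD*, 2009.

[12] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *JASA*, 1965.

[13] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *JASA*, 1952.

[14] A. P. Calderón and A. Zygmund, "On the existence of certain singular integrals," *Acta Mathematica*, 1952.

[15] T. A. Louis, "Finding the observed information matrix when using the EM algorithm," *JRSS B*, 1982.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

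[17] G. Bennett, "Probability inequalities for the sum of independent random variables," *JASA*, 1962.
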